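# A Sharp Horizon Limit on the Accuracy of Koopman Models for Robust Tube-based MPC near Unstable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Koopman MPC treats the error of a lifted linear model as a disturbance ranging over a fixed set. We determine how accurate such a model can be if it is to admit a robust controller. The plant is smooth and control-affine, with a symmetric box of inputs. At the origin it has a simple dominant unstable mode, of growth rate $\sigma$, which every extreme input excites. The leading nonlinear term of the drift has degree $d$ and does not vanish on this mode. Consider free motions of small amplitude $r$ and sampling periods at most a constant times $r^d$. Beyond the horizon $\frac{d-1}{\sigma}\log\frac1r+O(1)$, every lifted model with a robust control invariant set has prediction error $\Omega(r^d)$, whatever its dimension. This is the error order of the Jacobian linearization. The threshold is sharp: if an unlifted tube design is feasible, then zero error is compatible with a feasible tube on horizons shorter by a constant. We also prove that, under fast sampling and independent zero-mean excitation, least squares on a sufficiently rich dictionary with enough noise-free data leaves no robust control invariant set.

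## 1 Introduction

Tube-based model predictive control (MPC) enforces constraints under bounded disturbances by tightening them with an invariant set [2]. Koopman predictors allow linear MPC to be applied to nonlinear plants [3]. Zhang, Pan, Scattolini, Yu and Xu [1] combined the two ideas in the r-KMPC algorithm. Their guarantees require nonempty tightened constraints [1, Assumption 5], to be obtained by a suitable choice of observables and sample size. They do not require the model to converge to the Koopman operator. Since extended dynamic mode decomposition (EDMD) predicts autonomous motion arbitrarily well under the conditions of [4], a natural way to improve r-KMPC is to use a more accurate model.

Several limitations of lifted linear models are known; see [10] for a survey. Exact models exist only for a narrow class of plants [7,8]. This does not obstruct r-KMPC, which is designed to tolerate errors. The closest observations concern particular dictionaries. Brunton et al. [5, Section 5.2] noted that adjoining the square of an unstable state creates an unstable uncontrollable mode. Uchida and Duraisamy [6] gave an example where extra observables worsen the controller. Heeg and Worthmann [8] bounded the input-dependent error by the curvature of the observables and saw it grow with the polynomial degree in an example. In another direction, a Schur stable lifted model cannot match an unstable linearization [9]. To our knowledge, no earlier result shows that prediction accuracy itself excludes robust control, for every dictionary and every controller.

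This paper makes two contributions, both for the unstable control-affine plants of Assumptions 1 and 2, sampled fast enough. The first is a horizon beyond which no robustly controllable lifted model improves on the error order of the Jacobian linearization (Theorem 1). A matching construction is given whenever an unlifted tube exists (Theorem 2). The second is that the least-squares step of r-KMPC, with independent zero-mean excitation, fails along every complete sequence of dictionaries (Theorem 3). For these plants, convergence of the free-motion predictions is therefore incompatible with the design of [1].

Section 2 formulates the problem and Section 3 proves the results. Section 4 applies them to two benchmarks of [1], and Section 5 concludes. A flow estimate is proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\oplus$ the Minkowski sum. For a row vector $q$, the width of a set $\mathcal Z$ is $\omega(q,\mathcal Z)=\sup_{z,z'\in\mathcal Z}q(z-z')$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the plant and its constraints.

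## 2 Control problem and preliminaries

### 2.1 Control problem

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U=[-1,1]^m,\tag{1}$$
where $f,g$ are $C^\infty$, $f(0)=0$, and $\mathcal X$ is compact and convex with the origin in its interior. Any symmetric input box can be scaled to $\mathcal U$. Holding the input over a small period $T$ gives the sampled plant $x^+=\Phi(x,u)$. Let $\varphi_t$ be the flow of $f$, and let $J=Df(0)$.

**Assumption 1.** The matrix $J$ has an algebraically simple eigenvalue $\lambda$ with $\sigma=\operatorname{Re}\lambda>0$, and all eigenvalues other than $\lambda,\bar\lambda$ have smaller real part. Let $\mathcal L$ be the associated real invariant line or plane, and $P$ the spectral projection onto it. Then $Pg(0)u\ne0$ for every vertex $u$ of $\mathcal U$.

For a single input, the last condition says that the dominant mode is controllable.

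**Assumption 2.** One has $f(x)=Jx+p(x)+O(\|x\|^{d+1})$, where $p$ is a homogeneous polynomial map of degree $d\ge2$ that does not vanish identically on $\mathcal L$.

### 2.2 Preliminaries on robust Koopman MPC

A *model* consists of a locally bounded Borel map $\Psi:\mathbb R^n\to\mathbb R^{n_\psi}$ and matrices $A,B,C$. Its residuals are
$$w(x,u)=\Psi(\Phi(x,u))-A\Psi(x)-Bu,\qquad v(x)=x-C\Psi(x).$$
Let $\mathcal W$ and $\mathcal V$ be the convex hulls of $\{0\}\cup w(\mathcal X\times\mathcal U)$ and $\{0\}\cup v(\mathcal X)$. As in [1], the controller is designed for
$$s^+=As+Bu+w,\qquad x=Cs+v,\qquad w\in\mathcal W,\ v\in\mathcal V.\tag{2}$$

**Definition 1 (Feasibility).** A model is *tube feasible* if there are a gain $K$, with $F=A+BK$ Schur stable, and a nonempty compact set $\mathcal Z$ such that
$$F\mathcal Z\oplus\mathcal W\subseteq\mathcal Z,\qquad C\mathcal Z\oplus\mathcal V\subset\operatorname{int}\mathcal X,\qquad K\mathcal Z\subset\operatorname{int}\mathcal U.$$
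It is *robustly feasible* if there is a nonempty set $\mathcal S$ with $C\mathcal S\oplus\mathcal V\subseteq\mathcal X$ such that each $s\in\mathcal S$ admits $u\in\mathcal U$ with $As+Bu+\mathcal W\subseteq\mathcal S$.

Tube feasibility is the requirement of [1, Assumption 5], and it implies robust feasibility with $\mathcal S=\mathcal Z$. More generally, if any causal controller keeps (2) within the constraints from some initial state, then the states it can reach form such a set $\mathcal S$. Our negative results therefore also cover min-max MPC and tubes of varying shape. Enlarging $\mathcal W$ to account for exogenous disturbances only makes feasibility harder.

**Definition 2 (Prediction error).** For small $r>0$, let $\mathcal B_k=\{x:\|x\|\le re^{-\sigma kT}\}$. The error at amplitude $r$ and horizon $H$ is
$$\mathcal E(r,H)=\sup\big\{\|CA^k\Psi(x)-\varphi_{kT}(x)\|:\ 0\le kT\le H,\ x\in\mathcal B_k\big\}.$$
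The *critical horizon* is $H_*(r)=\frac{d-1}{\sigma}\log\frac1r$.

By the next lemma, $\mathcal E$ tests only free motions that stay within $O(r)$ of the origin.

**Lemma 1 (Flow expansion).** Let Assumptions 1 and 2 hold. There are $\gamma>0$ and a nonzero homogeneous polynomial map $h:\mathcal L\to\mathbb R^n$ of degree $d$ with the following property. Uniformly over $t\ge0$ and $x$ for which $\rho=e^{\sigma t}\|x\|$ is small enough, $\varphi_t(x)=O(\rho)$, $D\varphi_t(x)=O(e^{\sigma t})$, and
$$\varphi_t(x)=e^{Jt}x+h(e^{Jt}Px)+O\big(\rho^d(\rho+e^{-\gamma t})\big).\tag{3}$$

In particular, the Jacobian model $\Psi(x)=x$, $A=e^{JT}$, $C=I$ has $\mathcal E(r,H)=O(r^d)$, uniformly in $H$.

## 3 Limits of robust Koopman MPC

We first show that robust feasibility limits the extent to which the effect of an input may change sign with the state. We then construct a combination of predicted states on which every extreme input has effects of both signs, growing exponentially with the horizon. This gives the lower bound. The matching construction and the analysis of least squares follow.

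### 3.1 A necessary condition for robust feasibility

Let $y_0,y_1,\dots\in\mathbb R^{1\times n}$ be rows, finitely many of them nonzero. Define
$$q_0=y_0C,\qquad q_{k+1}=q_kA+y_{k+1}C,\qquad Y_k(x)=\sum_{j\le k}y_j\varphi_{(k-j)T}(x).\tag{4}$$
Thus $q_k\Psi$ is the model's prediction of $Y_k$. Put $D_k=\omega(q_k,\mathcal W)$ and
$$\Delta_k=\min_{u\in\{-1,1\}^m}\ \sup_{x\in\mathcal X}\ q_k\big[\Psi(\Phi(x,u))-\Psi(\Phi(x,-u))\big].$$
The following estimate is a directional form of the target-tube recursion of [11]. It does not involve $B$ except through $D_k\ge0$.

**Proposition 1 (Width inequality).** Every robustly feasible model satisfies
$$D_k+\sum_{j<k}\Delta_j\le\operatorname{diam}(\mathcal X)\sum_j\|y_j\|\qquad\text{for all }k\ge0.\tag{5}$$

**Proof.** Let $\omega_k=\omega(q_k,\mathcal S)$. Since $\mathcal S$ contains a translate of $\mathcal W$, we have $D_k\le\omega_k$.

Choose a vertex $u_*$ minimizing $q_kBu$, and write $q_kBu_*=-\beta$. Comparing $w(x,u_*)$ with $w(x,-u_*)$ gives $D_k\ge\Delta_k+2\beta$. For $s,s'\in\mathcal S$, with inputs $u,u'$ as in Definition 1, invariance gives
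$$q_kA(s-s')+q_kB(u-u')+D_k\le\omega_k.$$
As $q_kB(u-u')\ge-2\beta$, it follows that $\omega(q_kA,\mathcal S)\le\omega_k-\Delta_k$. Since $C\mathcal S\subseteq\mathcal X$,
$$\omega_0\le\|y_0\|\operatorname{diam}\mathcal X,\qquad \omega_{k+1}\le\omega_k-\Delta_k+\|y_{k+1}\|\operatorname{diam}\mathcal X.$$
Summation yields (5). $\square$

### 3.2 Lower bound beyond the critical horizon

The next proposition needs accuracy only on average, which will matter for least squares.

**Proposition 2 (Test distributions).** Under Assumptions 1 and 2 there are positive constants $r_0,c_0,c_1,C_0,C_1,H_0$ with the following property. Let $r\le r_0$, $T\le c_1r^d$, $H=H_*(r)+H_0$ and $N=\lfloor H/T\rfloor$. Then there are rows with $\sum_j\|y_j\|\le C_0$ and, for each $k<N$, a number $\underline\Delta_k$ and a finite set $\mathcal P_k$ of absolutely continuous probability laws on $\mathcal B_k$, such that:

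(a) $\sum_{j<k}\underline\Delta_j\ge-C_1$ for all $k\le N$, and $\sum_{j<N}\underline\Delta_j>C_0\operatorname{diam}\mathcal X$;

(b) for every model and every $k<N$, one has $\Delta_k\ge\underline\Delta_k$ provided that
$$\big|\mathbb E[q_k\Psi(z)-Y_k(z)]\big|\le c_0r^d\quad\text{whenever the law of }z\text{ is in }\mathcal P_k.\tag{6}$$

**Proof.** *Step 1: a filter that removes the linear response.* Let $\zeta$ be a coordinate on $\mathcal L$, real or complex, in which $J$ acts as multiplication by $\lambda$. For $\tau>0$ put $G=e^{-J\tau}$. If $\lambda$ is not real, then for $\xi\in\mathcal L$,
$$h(G^i\xi)=\sum_{j=0}^d\kappa_j^{\,i}\,h_j\,\zeta^j\bar\zeta^{d-j},\qquad \kappa_j=e^{-\tau(j\lambda+(d-j)\bar\lambda)},$$
with $h_j\in\mathbb C^n$. If $\lambda$ is real, the same formula holds with the single index $j=d$.

Fix $j_0$ with $h_{j_0}\ne0$. Fix $\tau_0$ so small that the $\kappa_j$ are distinct for $0<\tau\le\tau_0$. No $\kappa_j$ is an eigenvalue of $G$, because $|\kappa_j|=e^{-d\sigma\tau}<e^{-\sigma\tau}$. Hence
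$$\chi(\kappa)=\det(\kappa I-G)\prod_{j\ne j_0}(\kappa-\kappa_j)=\sum_i\chi_i\kappa^i$$
does not vanish at $\kappa_{j_0}$. Let $\alpha$ be the complex row of least norm with $\chi(\kappa_{j_0})\alpha h_{j_0}=1$, and set $a_i=\operatorname{Re}(\chi_i\alpha)$. By the Cayley–Hamilton theorem and the choice of $\chi$,
$$\sum_ia_iG^i=0,\qquad \sum_ia_ih(G^i\xi)=\operatorname{Re}\big(\zeta^{j_0}\bar\zeta^{d-j_0}\big)=:Q_d(\xi).\tag{7}$$
Take $\tau\in[\tau_0/2,\tau_0]$ to be a multiple of $T$, which is possible if $c_1$ is small. The $a_i$ are then bounded independently of $T$, and $Q_d$ does not depend on $T$.

*Step 2: gradients in every direction.* The polynomial $Q_d$ is not invariant along any nonzero direction of $\mathcal L$. This is clear if $\mathcal L$ is a line. In a plane, invariance would make $Q_d$ a multiple of $(c\zeta+\bar c\bar\zeta)^d$, which has $d+1\ge3$ monomials, whereas $Q_d$ has at most two.

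Fix a ball about the origin in $\mathcal L$ on which $\|e^{-Jt}\xi\|\le e^{-\sigma t}/4$ for all $t\ge0$. The gradients of $Q_d$ on this ball span the dual of $\mathcal L$ and include zero. Their convex hull therefore has an interior point $-\ell$. Extend $\ell$ to a row with $\ell=\ell P$, and put $Q(\xi)=Q_d(\xi)+\ell\xi$. There is $c_2>0$ such that every $\eta\in\mathcal L$ admits $\xi$ in the ball with
$$DQ(\xi)\eta\ge c_2\|\eta\|.\tag{8}$$

Set $y_0=a_0+r^{d-1}\ell$ and $y_{i\tau/T}=a_i$ for $i\ge1$, all other rows being zero. Then $\sum\|y_j\|\le C_0$ for a constant $C_0$. Write $t=kT$. By Lemma 1, $Y_k=O(r)$ on $\mathcal B_k$. For $t\ge(n+d)\tau_0$, equations (3) and (7) give
$$Y_k(x)=r^d\big[Q(e^{Jt}Px/r)+O(r+e^{-\gamma t})\big],\qquad x\in\mathcal B_k.\tag{9}$$

*Step 3: chains of input reversals.* Fix $k<N$ and a vertex $u$. Near the origin, $\Theta=\Phi(\cdot,u)\circ\Phi(\cdot,-u)^{-1}$ is a diffeomorphism, and
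$$\Theta(z)=z+2Tg(0)u+O(T\|z\|+T^2).$$
Let $R=re^{-\sigma t}$, so that $R\ge e^{-\sigma H_0}r^d$. Let $\delta>0$ be a small constant, fixed below, and require $c_1\le\delta e^{-\sigma H_0}$. Then $L=\lceil\delta R/T\rceil$ satisfies $\delta R\le LT\le2\delta R$.

By Assumption 1, the norm of $\eta=e^{-\sigma t}e^{Jt}Pg(0)u$ lies between two positive constants. Choose $\xi$ for this $\eta$ by (8). Let $z$ be uniformly distributed on the ball in $\mathbb R^n$ of radius $rR$ about $re^{-Jt}\xi$, and let $z'=\Theta^L(z)$.

For small $\delta$ and $r$, the points $z,\Theta(z),\dots,z'$ lie in $\mathcal B_k$, and their preimages under $\Phi(\cdot,-u)$ lie in $\mathcal X$. Moreover $z'=z+2LTg(0)u+O(R^2)$, so
$$e^{Jt}Pz/r=\xi+O(r),\qquad e^{Jt}Pz'/r=\xi+2(LT/R)\eta+O(r).$$
By (8) and Taylor's theorem, we can fix $\delta$ and then $c_0>0$ such that
$$Q\big(\xi+2(LT/R)\eta\big)-Q(\xi)\ge4c_0.$$
By (9), there are $t_0$ and $r_0$ such that
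$$Y_k(z')-Y_k(z)\ge3c_0r^d\qquad\text{if }t\ge t_0\text{ and }r\le r_0.\tag{10}$$
None of $\delta,c_0,t_0,r_0$ depends on $H_0$.

Let $\mathcal P_k$ consist of the laws of $z$ and $z'$, for all vertices $u$. Telescoping along the chain gives
$$\sup_{x\in\mathcal X}q_k\big[\Psi(\Phi(x,u))-\Psi(\Phi(x,-u))\big]\ge\frac1L\,\mathbb E\big[q_k\Psi(z')-q_k\Psi(z)\big].$$
Assume (6). The expectation is at least $c_0r^d$ for $t\ge t_0$, by (10), and it is $O(r)$ for $t<t_0$. Hence (b) holds with
$$\underline\Delta_k=\begin{cases}-C_2T,&kT<t_0,\\[2pt] \dfrac{c_0}{2\delta}\,T\,r^{d-1}e^{\sigma kT},&kT\ge t_0,\end{cases}$$
where $C_2$ does not depend on $H_0$.

*Step 4: summation.* Take $T\le1/2$ and $H_0\ge t_0+2$. All partial sums are at least $-C_1$, where $C_1=C_2(t_0+1)$. Since $r^{d-1}e^{\sigma H}=e^{\sigma H_0}$, the terms with $kT\ge H-2$ contribute at least $\frac{c_0}{2\delta}e^{\sigma(H_0-2)}$. Choosing $H_0$ large, and then $c_1$ small, gives (a). $\square$

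**Theorem 1 (Accuracy limit).** Under Assumptions 1 and 2 there are $c,r_0,H_0>0$ such that, for $r\le r_0$ and $T\le cr^d$, every robustly feasible model of any dimension satisfies
$$\mathcal E(r,H)\ge c\,r^d\qquad\text{for all }H\ge H_*(r)+H_0.$$

**Proof.** Take $c=\min\{c_1,c_0/C_0\}$. Since $\mathcal E$ is nondecreasing in $H$, let $H=H_*(r)+H_0$. For $k<N$ and $j\le k$ we have $\mathcal B_k\subseteq\mathcal B_{k-j}$, so $|q_k\Psi-Y_k|\le C_0\mathcal E(r,H)$ on $\mathcal B_k$. If $\mathcal E(r,H)<cr^d$, then (6) holds for all $k<N$. Proposition 2 gives $\sum_{k<N}\Delta_k>C_0\operatorname{diam}\mathcal X$, contradicting (5). $\square$

**Remark 1.** Fixing $r=r_0$ gives one tolerance and one finite horizon that no robustly feasible model can meet, for all small $T$. The error $\mathcal E$ does not involve $B$. Once $\Psi,A,C$ are too accurate, no choice of input matrix restores feasibility.

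### 3.3 Exact prediction below the critical horizon

For the converse we assume that an ordinary tube design exists.

**Assumption 3.** There are $B_0,K_0$, with $F_0=J+B_0K_0$ Hurwitz, such that the sets
$$\mathcal W_0=\operatorname{conv}\{f(x)-Jx+(g(x)-B_0)u:\ x\in\mathcal X,\ u\in\mathcal U\},\qquad \mathcal Z_0=\int_0^\infty e^{F_0t}\mathcal W_0\,dt$$
satisfy $\mathcal Z_0\subset\operatorname{int}\mathcal X$ and $K_0\mathcal Z_0\subset\operatorname{int}\mathcal U$.

If $(J,g(0))$ is stabilizable, this holds with $B_0=g(0)$ once both constraint sets are scaled by a small common factor, since $\mathcal W_0$ shrinks quadratically.

**Theorem 2 (Sharpness).** Under Assumptions 1–3 there is $c'>0$ with the following property. If $r,T\le c'$ and
$$\varepsilon:=\min\{r^{d-1}e^{\sigma H},\ r^dH/T\}\le c',$$
then there is a tube feasible model with $\mathcal E(r,H)=0$. Its dictionary is smooth, contains the state and vanishes at the origin.

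**Proof.** Let $N=\lfloor H/T\rfloor$, $A_T=e^{JT}$ and $p_T(x)=\varphi_T(x)-A_Tx$. Near the origin, $p_T(x)=O(T\|x\|^d)$ and $Dp_T(x)=O(T\|x\|^{d-1})$. Let $\vartheta$ be a smooth function equal to one on the unit ball and to zero outside the ball of radius two. Define
$$\psi_k(x)=\vartheta(e^{\sigma kT}x/r)\,p_T(\varphi_{kT}(x))\quad(0\le k<N),\qquad\psi_N=0.$$
Take $\Psi=(x,\psi_0,\dots,\psi_{N-1})$, $C=[I\ 0]$, and the linear dynamics
$$x^+=A_Tx+\psi_0+TB_0u,\qquad\psi_k^+=\psi_{k+1}.$$
Then $\mathcal V=\{0\}$. For $k\le N$ and $x\in\mathcal B_k$, the cutoffs with index below $k$ equal one, so
$$CA^k\Psi(x)=A_T^kx+\sum_{j<k}A_T^{k-1-j}p_T(\varphi_{jT}(x))=\varphi_{kT}(x).$$
Thus $\mathcal E(r,H)=0$.

By Lemma 1, $\psi_k=O(Tr^d)$, and its Lipschitz constant is $O(Tr^{d-1}e^{\sigma kT})$. For $k<N-1$, the functions $\psi_k\circ\varphi_T$ and $\psi_{k+1}$ differ only in their cutoffs. These differ by $O(T)$ on $\mathcal X$, because $\varphi_T(x)-e^{\sigma T}x=O(T\|x\|)$. As $\Phi(x,u)-\varphi_T(x)=O(T)$, we obtain
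$$\psi_k(\Phi(x,u))-\psi_{k+1}(x)=O(T^2r^{d-1}e^{\sigma kT}),\qquad k<N-1.$$
Each of these residuals is also $O(Tr^d)$, and so is the one with $k=N-1$. Their suprema therefore sum to $O(T\varepsilon)$. The residual of the $x$-block lies within $O(T^2+Tr^d)$ of $T\mathcal W_0$.

Choose $K=[K_0\ 0]$. Then $F$ is block triangular, with a nilpotent block and the block $F_T=I+TF_0+O(T^2)$. For small $T$, the powers $F_T^k$ decay exponentially in $kT$, uniformly in $T$. Let $\mathcal Z$ be the closure of $\bigoplus_{k\ge0}F^k\mathcal W$. Its $\psi_0$-component is $O(T\varepsilon)$, so $C\mathcal Z$ lies within $O(T+r^d+\varepsilon)$ of $\bigoplus_kTF_T^k\mathcal W_0$. The last set converges to $\mathcal Z_0$ as $T\to0$, by dominated convergence of support functions. Since $K\mathcal Z=K_0C\mathcal Z$, Assumption 3 gives tube feasibility for small $c'$. $\square$

**Remark 2.** For $H=0$ the construction is the Jacobian model, which is therefore tube feasible. Under Assumptions 1–3, with $r$ small, $T\le cr^d$ and $H_0$ enlarged if necessary, we conclude that
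$$\inf_{\text{feasible models}}\mathcal E(r,H)=\begin{cases}0,&H\le H_*(r)-H_0,\\ \Theta(r^d),&H\ge H_*(r)+H_0,\end{cases}$$
for either notion of feasibility. The sampling condition is also sharp up to a logarithm. If a small $T$ exceeds a large constant times $r^d\log(1/r)$, Theorem 2 gives zero error at $H_*(r)+H_0$.

### 3.4 Least-squares models

Theorem 1 cannot simply be combined with the convergence theorem of [4], because $\mathcal X$ need not be invariant. We show instead that a least-squares model would become accurate if it were feasible.

**Assumption 4.**

1. The samples $(x_i,u_i)_{i=1}^M$ are independent with law $\mu=\mu_x\otimes\mu_u$ on $\mathcal X\times\mathcal U$, and $x_i^+=\Phi(x_i,u_i)$. The law $\mu_x$ has a positive density on an open ball $\mathcal O\subset\mathcal X$ about the origin. The law $\mu_u$ has zero mean and nonsingular covariance.
2. Each dictionary $\Psi^{(\nu)}$, $\nu\ge1$, is continuous and linearly independent in $L^2(\mu_x)$. The sequence is *complete*: the $L^1(\mu_x)$-distance from any function in $C_c^\infty(\mathcal O\setminus\{0\})$ to the span of $\Psi^{(\nu)}$ tends to zero.

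As in [1], $[A\ B]$ is fitted by regressing $\Psi(x_i^+)$ on $(\Psi(x_i),u_i)$, and $C$ by regressing $x_i$ on $\Psi(x_i)$, with fixed ridge weights.

**Theorem 3 (Failure of rich dictionaries).** Let Assumptions 1, 2 and 4 hold. There is $T_0>0$, depending only on the plant, its constraints and $\mathcal O$, with the following property. For each $T\le T_0$ there is $\nu_0$ such that, for every $\nu\ge\nu_0$, almost surely the least-squares model with dictionary $\Psi^{(\nu)}$ fails to be robustly feasible for all sufficiently large $M$.

**Proof.** Fix $r\le r_0$ so small that the free motions tested in Definition 2 stay in $\frac12\mathcal O$. Use the objects of Proposition 2. In this proof constants may depend on $r$, and hence on $H$.

*Step 1: randomly excited motions.* Fix $k<N$ and let $z_0$ have a law in $\mathcal P_k$. Draw $\tilde u_0,\tilde u_1,\dots$ from $\mu_u$, independently of each other and of $z_0$. Let $\Omega_j$ be the event that $\|T\sum_{i<l}\tilde u_i\|_\infty\le T^{1/3}$ for all $l\le j$. Put
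$$u_j=\tilde u_j\mathbf 1_{\Omega_j},\qquad z_{j+1}=\Phi(z_j,u_j).$$
Then $\tilde u_j$ is independent of $(z_j,\mathbf 1_{\Omega_j})$, and $\mathbb Eu_j=0$.

By Hoeffding's inequality [12], a sum of $l$ independent centered variables in $[-1,1]$ exceeds $a$ in modulus with probability at most $2e^{-a^2/(2l)}$. Hence, for $j\le N$,
$$\Pr(\Omega_j^c)\le\epsilon_T:=2mN\exp\big(-T^{-1/3}/(2H)\big),$$
and $N\epsilon_T\to0$ as $T\to0$.

The integral $I(t)$ of the held input is always $O(T^{1/3})$. While the solution $z(t)$ of (1) remains in $\mathcal O$, the variable $\tilde z=z-g(z)I$ satisfies $\dot{\tilde z}=f(\tilde z)+O(T^{1/3})$. For small $T$, Gronwall's inequality therefore gives
$$z_j=\varphi_{jT}(z_0)+O(T^{1/3})\in\mathcal O,\qquad j\le k.\tag{11}$$
Iterating (4) and using $\mathbb Eu_j=0$ gives, for any model,
$$\mathbb E\,q_k\Psi(z_0)=\sum_{j\le k}y_{k-j}\,\mathbb E[z_j-v(z_j)]-\sum_{j<k}q_{k-j-1}\,\mathbb E\,w(z_j,u_j).\tag{12}$$

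*Step 2: the normal equations.* Given the inputs, $z_j$ is a diffeomorphic image of $z_0$. Thus the measure $\Pr(\{z_j\in\cdot\}\cap\Omega_j)$ has a density $\rho_j$ with respect to $\mu_x$, vanishing outside $\mathcal O$. For fixed $T$ only finitely many such densities occur, and they do not depend on the dictionary. By completeness, there is $\nu_0$ such that for $\nu\ge\nu_0$ each $\rho_j$ has an approximation $\hat\rho_j$ in the span of $\Psi^{(\nu)}$ with $L^1(\mu_x)$-error at most $\epsilon_T$. Fix such a $\nu$.

Since $0\in\mathcal W$, we have $|q_iw|\le D_i$. For a robustly feasible model we also have $\|v\|\le\operatorname{diam}\mathcal X$, because $0\in\mathcal V$ and a translate of $\mathcal V$ lies in $\mathcal X$. Splitting over $\Omega_j$ and its complement gives
$$|q_i\mathbb Ew(z_j,u_j)|\le2\epsilon_TD_i+\Big|q_i\!\int w\hat\rho_j\,d\mu\Big|,\qquad \|\mathbb Ev(z_j)\|\le2\epsilon_T\operatorname{diam}\mathcal X+\Big\|\int v\hat\rho_j\,d\mu_x\Big\|.$$

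The Gram matrix of $(\Psi(x),u)$ is nonsingular. By the strong law of large numbers, $(A,B,C)$ converges almost surely to the population least-squares solution, whose residuals are orthogonal to the dictionary. So the integrals above tend to zero, while the finitely many $q_i$ stay bounded. Together with (11) and (12), this shows that a robustly feasible least-squares model satisfies
$$\big|\mathbb E[q_k\Psi(z_0)-Y_k(z_0)]\big|\le O(T^{1/3}+\epsilon_T)+2N\epsilon_T\max_{i<k}D_i+o(1),\tag{13}$$
where $o(1)\to0$ almost surely as $M\to\infty$, and the empty maximum is zero.

*Step 3: induction on the horizon.* Let $\bar D=C_0\operatorname{diam}\mathcal X+C_1$. Choose $T_0\le c_1r^d$ so that, for $T\le T_0$, the first two terms of (13) total at most $c_0r^d/2$ whenever $\max_{i<k}D_i\le\bar D$. Take $M$ so large that the last term is at most $c_0r^d/2$ for all the test laws.

Suppose that the model is robustly feasible and that $\Delta_j\ge\underline\Delta_j$ for all $j<k$. Propositions 1 and 2(a) give $D_i\le\bar D$ for $i\le k$. Then (13) implies (6), so $\Delta_k\ge\underline\Delta_k$. By induction this holds for every $k<N$, and Proposition 2(a) contradicts (5). $\square$

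**Remark 3.** Completeness holds for the polynomial, Gaussian and planar thin-plate dictionaries of [1], shifted to vanish at the origin, when the degree tends to infinity or the centers become dense in $\mathcal X$. The first two families span dense subspaces of $C(\mathcal X)$ before the shift. For the third, $\|x\|^2\log\|x\|$ is a multiple of the fundamental solution of the biharmonic operator, so each test function is an integral of its translates. The shift is harmless because the test functions vanish at the origin.

## 4 Benchmark examples

Both examples use the constraints of [1] and no exogenous disturbance.

### 4.1 Van der Pol oscillator

The plant is $\dot x_1=x_2$, $\dot x_2=2x_2-10x_1^2x_2-0.8x_1-u$. Its linearization is controllable, with eigenvalues $1\pm\sqrt{0.2}$. The cubic term does not vanish on $\mathcal L=\operatorname{span}\{(1,\lambda)\}$, where $\lambda=1+\sqrt{0.2}$. Theorems 1 and 3 apply with $d=3$ and $H_*(r)\approx1.38\log(1/r)$.

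### 4.2 Inverted pendulum

The plant is $\dot x_1=x_2$, $\dot x_2=4g_0\sin x_1-3u\cos x_1$, with $g_0=9.81$, $|x_1|\le1$, $|x_2|\le2$ and $|u|\le20$. Assumptions 1 and 2 hold with $\lambda=2\sqrt{g_0}$ and $d=3$, so $H_*(r)\approx0.32\log(1/r)$.

Consider unlifted models $\dot x_2=ax_1-bu+w$. The choice $a=4g_0$, $b=2.31$ gives $|w|\le6.3+13.8<21$. Least squares with uniform data gives, as $M\to\infty$ and then $T\to0$, the values $a=12g_0(\sin1-\cos1)$ and $b=3\sin1$. For these, $|w|\le2.5+18.1<21$.

In either case apply the feedback $bu=(a+100)x_1+20x_2$. The response to an impulse in $w$ is $x_1=te^{-10t}$. The $L^1$-norms of the responses of $x_1$, $x_2$ and $bu$ are at most $0.01$, $0.2/e$ and $a/100+1+2e^{-2}$. The tube half-widths are therefore at most $0.21$, $1.55$ and $15.2$, all within the constraints.

The first model verifies Assumption 3, so the threshold of Remark 2 holds for this benchmark. By the limiting argument at the end of the proof of Theorem 2, the second shows that least squares *without lifting* is tube feasible for small $T$ and large $M$. By Theorem 3, the same procedure with a sufficiently rich dictionary leaves (2) with no robust controller at all.

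## 5 Conclusions

For fast-sampled plants with a nonlinear dominant unstable mode, a lifted linear model with a fixed disturbance set cannot both admit a robust controller and beat the error order of the Jacobian linearization beyond the horizon $H_*(r)+O(1)$. When an unlifted tube exists, this horizon is exact up to an additive constant. Least squares along complete dictionaries eventually loses feasibility.

These results do not contradict the conditional theorems or the low-order simulations of [1]. We have not evaluated $T_0$ or $\nu_0$, and we make no claim about the particular sampling periods used there. Bilinear models and state-dependent error bounds lie outside the class (2) and are not covered.

## Appendix A. Proof of Lemma 1

By Assumption 1 there is $\gamma\in(0,\sigma)$ such that, for $t\ge0$,
$$e^{Jt}=O(e^{\sigma t}),\qquad e^{Jt}(I-P)=O(e^{(\sigma-\gamma)t}),\qquad e^{-Jt}P=O(e^{-\sigma t}).$$
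Write $\rho_s=e^{\sigma s}\|x\|$. Variation of constants gives
$$\varphi_t(x)=e^{Jt}x+\int_0^te^{J(t-s)}\big[f(\varphi_s(x))-J\varphi_s(x)\big]\,ds.$$
As long as $\varphi_s(x)=O(\rho_s)$, the integral is $O(\rho_t^d)$. For small $\rho$, a continuity argument thus yields $\varphi_s(x)=e^{Js}x+O(\rho_s^d)$ on $[0,t]$. Since $\int_0^t\|Df(\varphi_s(x))-J\|\,ds=O(\rho)$, Gronwall's inequality gives $D\varphi_t(x)=O(e^{\sigma t})$.

The bracket in the integral equals $p(e^{Js}Px)+O(\rho_s^{d+1}+\rho_s^de^{-\gamma s})$. Because $(d-1)\sigma>\gamma$, the remainder contributes $O(\rho^{d+1}+\rho^de^{-\gamma t})$. Extending the integral of the main term to $s\in(-\infty,t]$ changes it by $O(\rho^de^{-(d-1)\sigma t})$. This proves (3) with
$$h(\xi)=\int_0^\infty e^{Js}p(e^{-Js}\xi)\,ds,\qquad\xi\in\mathcal L.$$
Finally, differentiating $h(e^{Jt}\xi)$ at $t=0$ gives $Dh(\xi)J\xi-Jh(\xi)=p(\xi)$. Hence $h\ne0$ by Assumption 2. $\square$
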